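# Eliciting a Yes/No Answer in Well-Timed Bayesian Networks: Three Levels of Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer wants the value of one variable in a Bayesian network. The seller also knows other variables, which it keeps secret, so its payment may depend only on its answer and on outcomes that the buyer observes. Zohar and Rosenschein showed that secrets can make full truthfulness impossible and optimal design NP-hard. They left open the role of the network's structure.

We determine this role for yes/no questions in all *well-timed* networks, those in which no directed path from the answer to a secret passes through an outcome. Consider the probability of a truthful answer that can be guaranteed for almost all probability tables, once the other variables have sufficiently many values. We prove that it is exactly 1, 3/4 or 1/2, and we give a polynomial-time algorithm that reads the value off the graph.

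The guarantees are achieved by explicit payments. The matching upper bounds hold against all payment schemes, on open sets of tables. The value is not determined by the conditional independences among the non-hidden variables.

## Introduction

"Trust, but verify" is sound advice for anyone who pays for information. A buyer who can compare a report with later events can reward accurate reports, and so give the seller a reason to be honest.

Verification becomes harder when the seller knows more than it sells. The events used to check the report may also depend on the seller's other knowledge, and a false report may then be the better bet. The buyer needs a test that responds to the fact being sold and cannot be gamed using the facts being withheld. We ask when the structure of the domain provides such a test, and how well the buyer can do when it does not.

### Our Setting

We use the partial revelation model of Zohar and Rosenschein (2006). A risk-neutral seller reports one variable and never reveals its secrets. The *confidence* of a mechanism is the probability that the seller strictly prefers to tell the truth. Zohar and Rosenschein treat the joint distribution as an arbitrary table, and close by suggesting that the structure of a Bayesian network might affect which mechanisms exist.

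We take the graph of the network as given and ask what it guarantees. The graph may contain hidden variables that neither party sees, and the seller's variables may be causes or effects of the buyer's. Every graph admits useless tables, such as those that make all variables independent. We therefore ignore sets of tables of measure zero.

### Contribution of the Paper

We define two kinds of outcome node, *witnesses* and *half-witnesses*, both recognizable in polynomial time. For a yes/no question in a well-timed graph with sufficiently large ranges, the guaranteed confidence is:

- **1** if there is a witness;
- **3/4** if there is a half-witness but no witness;
- **1/2**, the value of a blind guess, otherwise.

In particular, we obtain a necessary and sufficient condition for a well-timed graph to support full truthfulness, for all ranges and almost all tables, with no secret reported.

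Most of the work lies in the upper bounds. Payments can be scaled freely, so the slightest perturbation of a bad instance might create a signal that the buyer can exploit. We construct instances in which the seller's beliefs already span a space of the largest dimension that the graph permits. Perturbations then have no room to add a signal.

The next section gives the model. We then present the algorithm and the main theorem, and prove the theorem in three parts: full truthfulness, the upper bounds, and the 3/4 guarantee. We show that the timing condition cannot be dropped, and finish with related work and open questions.

## The Model

Let $G$ be a directed acyclic graph. Its node set $V$ is partitioned into the *answer* $X$, a nonempty set $S$ of *secrets*, a set $\Omega$ of *outcomes*, and a set $H$ of *hidden* nodes. The seller sees $X$ and $S$, and the buyer sees $\Omega$.

Each node $v$ has a finite range of $r_v\ge2$ values and a table $t_v$ giving its distribution conditional on its parents. The list $t$ of tables is common knowledge, and all entries are positive. The terms "almost all" and "open" refer to the product of probability simplices in which $t$ lies. We shall use the fact that a rational function of $t$ that is nonzero somewhere is nonzero almost everywhere.

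The seller's belief in state $(x,s)$ is proportional to the vector $p_{x,s}$ with entries

$$p_{x,s}(\omega)=\Pr(\Omega=\omega,\ X=x,\ S=s).$$

### Payment Schemes and Confidence

A payment scheme pays $u_x(\omega)$ when the seller reports $x$ and the buyer observes $\omega$.

**Definition 1.** *A scheme is* proper for state $(x,s)$ *if $p_{x,s}\cdot(u_x-u_{x'})>0$ for all $x'\ne x$. Its* confidence *is the total probability of the states for which it is proper. We write $\theta(t)$ for the largest confidence of any scheme.*

This is the single-use confidence of Zohar and Rosenschein. As they observe, a scheme that is proper for all states can be scaled and shifted to cover the seller's cost of learning $X$ and of participating.

When $X\in\{0,1\}$ we put $\xi=(-1)^x$ and $f=u_0-u_1$. The scheme is then proper for $(x,s)$ exactly when

$$\xi\,(p_{x,s}\cdot f)>0. \tag{1}$$

A constant $f$ that favors the likelier answer shows that $\theta(t)\ge1/2$.

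### Timing

**Definition 2.** *$G$ is* well-timed *if no directed path from $X$ to a secret passes through an outcome.*

This holds whenever the secrets are determined before $X$, and also whenever they are determined before the outcomes.

## Reading the Confidence off the Graph

### Pruning

The *family* of a node consists of the node and its parents. A set $A$ of nodes *mentions* every node in the families of its members. Join two members of $A$ if their families share a hidden node, and call the connected components the *blocks* of $A$. A block is *tainted* if it mentions a secret, and *clean* otherwise.

Let $T\subseteq\Omega$, and let $K$ be either $S$ or $S\cup\{X\}$.

**Algorithm 1 [Prune$(T,K)$]:**

1. Set $A=V$.
2. Apply the following rules until neither applies:
   - (a) Delete from $A$ a node of $H\cup(\Omega\setminus T)$ that has no child in $A$.
   - (b) Delete from $A$ a block that mentions no node of $K$.
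3. Return $A$.

Write $A_T$ for the output when $K=S\cup\{X\}$, and $B_T$ for the output when $K=S$. We abbreviate $A_{\{a\}}$ and $B_{\{a\}}$ to $A_a$ and $B_a$. A set is *stable for* $(T,K)$ if neither rule applies to it.

**Lemma 1.** *The output is the largest stable set. At every stage, $A$ contains $K$ and all the hidden nodes that it mentions. The sets $A_T$ and $B_T$ grow with $T$, and $B_T\subseteq A_T$. If an outcome $a$ has a child in $A_{T\cup\{a\}}$, then $A_{T\cup\{a\}}=A_T$.*

**Proof:** Let $U\subseteq A$ be stable. Rule (a) cannot delete a node of $U$. A block of $A$ that meets $U$ contains a block of $U$, so it mentions a node of $K$ and survives rule (b). Thus the output contains every stable set.

Neither rule deletes a node of $K$. A hidden node is deleted only when it has no remaining children, or together with all of them. The other claims follow from maximality. For the last one, note that $A_{T\cup\{a\}}$ is stable for $T$. □

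**Definition 3.** *An outcome $a$ is a* witness *if $A_a$ mentions $a$ but no tainted block of $A_a$ does. It is a* half-witness *if $A_a$ mentions $a$ but $B_a$ does not.*

Every witness is a half-witness, since each block of $B_a$ lies in a tainted block of $A_a$. Define

$$\Theta(G)=\begin{cases}1&\text{if there is a witness,}\\ 3/4&\text{if there is a half-witness but no witness,}\\ 1/2&\text{if there is no half-witness.}\end{cases}$$

Computing $\Theta(G)$ takes $2|\Omega|$ runs of Algorithm 1, each with at most $|V|$ deletions.

**Theorem 1.** *Let $G$ be well-timed and let $X$ be binary.*

1. *There is an $r$ such that, whenever all other nodes have at least $r$ values, $\theta(t)\ge\Theta(G)$ for almost all $t$.*
2. *For every $\eta>0$ there are arbitrarily large ranges for the other nodes, and a nonempty open set of tables, on which $\theta(t)\le\Theta(G)+\eta$.*

*If $\Theta(G)$ is $1$ or $1/2$, one may take $r=2$, and $G$ need not be well-timed.*

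### Examples

In the following graphs $S$ is a single secret, $h$ is hidden, and $a,b,c$ are outcomes.

| Graph | Edges | $\Theta$ |
|---|---|---|
| $G_1$ | $X\to a\leftarrow S$ | $1/2$ |
| $G_2$ | $a\to b\leftarrow S$, and $b\to X$ | $3/4$ |
| $G_3$ | $S\to c\to b\to a\leftarrow X$, and $c\leftarrow h\to a$ | $1$ |
| $G_4$ | those of $G_3$, and $S\to a$ | $1/2$ |

In $G_2$ we have $A_a=A_b=\{S,b,X\}$ and $B_a=\{S\}$. In $G_3$, pruning for $a$ deletes $b$ and then $c$, leaving the clean block $\{h,a\}$.

No d-separation among the non-hidden nodes of $G_3$ involves the sink $a$, either as an endpoint or in the conditioning set. Adding an edge into $a$ therefore destroys none of them. So $G_3$ and $G_4$ imply the same conditional independences among these nodes, yet lie at opposite ends of the classification.

### What Pruning Means for Payments

For a set $A$ that contains the hidden nodes it mentions, define

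$$Q_A=\sum_{\text{values of }A\cap H}\ \prod_{v\in A}t_v.$$

This is a positive function of the non-hidden nodes mentioned by $A$. It factors over the blocks of $A$, and $Q_V(\omega,x,s)=p_{x,s}(\omega)$. The buyer can carry out rule (a) by ignoring a variable, and rule (b) by dividing the payment by a factor that involves no secret. Products of functions below are pointwise.

**Lemma 2.** *Let $A$ be the output of Prune$(T,K)$. There are positive weights $\rho_x(\omega)$, not depending on $s$, such that*

$$p_{x,s}\cdot(\rho_x\phi)=\sum_\omega Q_A(\omega,x,s)\,\phi(\omega) \tag{2}$$

*for every $\phi$ that depends only on outcomes that are in $T$ or are mentioned by $A$. The weights are rational functions of the tables whose families contain no secret. They are constant in $\omega$ when these tables are uniform, and they do not depend on $x$ if $X\in K$.*

**Proof:** Follow a run of the algorithm, starting with $\rho_x=1$. We maintain (2) for all $\phi$ that ignore the outcomes deleted so far by rule (a). Those outcomes are not in $T$, and the current set does not mention them.

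Deleting a childless hidden node leaves $Q_A$ unchanged. If a childless outcome $a$ is deleted, then $\sum_{\omega_a}Q_A=Q_{A\setminus\{a\}}$, and we multiply $\rho_x$ by $r_a$. If a block $D$ is deleted, then $Q_A=Q_DQ_{A\setminus D}$. We apply the previous identity to $\phi/Q_D$ and divide $\rho_x$ by $Q_D$, which involves no node of $K$. □

One consequence will be used twice. Suppose that $A$ does not mention some $a\in T$, and that $\phi$ depends only on $T$ and sums to zero over $\omega_a$. Then

$$p_{x,s}\cdot(\rho_x\phi)=0\qquad\text{for all }x,s. \tag{3}$$

## Mechanisms That Always Work

**Proposition 1.** *If $G$ has a witness, then for all ranges, including that of $X$, and for almost all $t$, some scheme is proper for every state.*

**Proof:** Let $a$ be a witness, and let $\rho$ be the weight that Lemma 2 gives for $A=A_a$. Let $D$ be the union of the blocks of $A$ that mention $a$. These blocks are clean, so we may define

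$$q_x(\omega)=\frac{Q_D(\omega,x)}{\sum_{\omega_a}Q_D(\omega,x)},\qquad u_x(\omega)=\rho(\omega)\log q_x(\omega). \tag{4}$$

For each assignment $\omega_{-a}$ to the other outcomes, $q_x$ is a distribution over $\omega_a$. Since $Q_{A\setminus D}$ does not depend on $\omega_a$, equation (2) gives

$$p_{x,s}\cdot(u_x-u_{x'})=\sum_{\omega_{-a}}Q_{A\setminus D}\,\Big(\sum_{\omega_a}Q_D\Big)\,\mathrm{KL}(q_x\,\|\,q_{x'}),$$

where KL is relative entropy. This is positive for every $s$ unless $q_x=q_{x'}$. It remains to find, for each pair $x\ne x'$, one $t$ with $q_x\ne q_{x'}$.

We use two standard facts.

- Two nodes are d-separated by a set exactly when that set separates them in the moral graph of the smallest ancestral set containing the two nodes and the set (Lauritzen et al. 1990).
- For fixed ranges, nodes that are not d-separated by a set are conditionally dependent given that set, for almost all tables (Meek 1995).

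Take a block $D'\subseteq D$. It mentions $a$, and it mentions $X$ because it is clean and survived pruning. Form a graph on the nodes mentioned by $D'$, keeping only the edges into $D'$. Each hidden node of this graph has a non-hidden descendant. Families are cliques of the moral graph, so $a$ and $X$ are joined there by a path whose interior is hidden. Hence some positive tables make $a$ and $X$ dependent given the other non-hidden nodes.

The distribution of the non-hidden nodes in this graph is $Q_{D'}$ times functions of single nodes. Thus $Q_{D'}(\omega,x)/Q_{D'}(\omega,x')$ varies with $\omega_a$ for some pair of answers. By relabeling, this is the pair we want. Making all tables outside $D'$ uniform gives $q_x\ne q_{x'}$. □

For $G_3$, the payment (4) is, up to a constant factor,

$$\frac{1}{t_b(b\mid c)}\ \log\sum_h t_h(h)\,t_a(a\mid b,h,x).$$

In general, evaluating (4) requires only sum-product computations on subnetworks. It never enumerates the joint values of the secrets, and it takes polynomial time when the moral graph of $G$ has bounded treewidth.

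## Limits on All Mechanisms

We now prove part 2 of Theorem 1, which is trivial when $\Theta=1$. We call $\Theta=1/2$ the *low case*. The *middle case* is that of a well-timed graph with $\Theta=3/4$.

### Graphs without a Witness

Let $C=A_\emptyset$. An outcome $a$ mentioned by $C$ has a child in $C$, so Lemma 1 gives

$$A_a=C\qquad\text{whenever }C\text{ mentions }a. \tag{5}$$

Call $T\subseteq\Omega$ *covered* if $A_T$ mentions every member of $T$.

**Lemma 3.** *For every $T$, each block of $A_T\setminus C$ contains an outcome $a$ such that $a\in A_a\subseteq A_T$ and $a$ has no child in $A_a$.*

**Proof:** Let $F$ be such a block. Either $F$ is a whole block of $A_T$, or it is joined to $C$. So the family of some $v\in F$ contains a node of $S\cup\{X\}$ or a hidden node of $C$.

Start at $v$, and step to a child in $A_T$ as long as the current node is hidden. Since $C$ contains the hidden nodes it mentions, the resulting path $P$ stays in $F$. Since $S\cup\{X\}\subseteq C$, it ends at an outcome $a$.

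The set $C\cup P$ is stable for $(\{a\},S\cup\{X\})$, so $a\in A_a$. A child of $a$ in $A_a$ would force $A_a=C$, whereas $a\notin C$. Finally, $a$ is in $T$ or has a child in $A_T$, so $A_a\subseteq A_{T\cup\{a\}}=A_T$. □

**Lemma 4.** *In the low case, $B_T$ mentions every member of a covered set $T$.*

**Proof:** Let $R=A_T\setminus C$. We show that $U=R\cup\bigcup_{a\in R\cap\Omega}B_a$ is stable for $(T,S)$.

For rule (a), only nodes $v\in R\setminus T$ need checking. Such a node has a child in $A_T$. If the child is in $R$, we are done. Otherwise $C$ mentions $v$, so $v$ is an outcome and $A_v=C$. As $v$ is not a half-witness, $B_v\subseteq C$ mentions $v$. Since $v\notin C$, it has a child in $B_v$.

For rule (b), take a block of $R$ and the outcome $a$ given by Lemma 3. The set $B_a$ mentions $a$ and contains no child of it, so $a\in B_a$. Thus every block of $R$ meets a tainted block of some $B_a$, and all blocks of $U$ are tainted.

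It follows that $R\subseteq B_T$. Each $a\in T$ is mentioned by $R$ or by $C$. In the latter case it is mentioned by $B_a\subseteq B_T$, by (5) and the absence of half-witnesses. □

Let $E_T$ denote the union of the tainted blocks of $A_T$.

**Lemma 5.** *In the middle case, $C$ has exactly one clean block $D$. It contains $X$ and mentions a nonempty set $Z$ of outcomes. For every $T$, the set $E_T$ mentions all of $Z$, and $A_T$ has no clean block except possibly $D$.*

**Proof:** The outcome $a$ in Lemma 3 is mentioned by only one block of $A_a$, its own. That block is tainted, since $a$ is not a witness. Hence every block of $A_T$ that meets $A_T\setminus C$ is tainted, and every clean block of $A_T$ is a block of $C$.

Suppose a clean block of $C$ does not contain $X$. Then it contains a child of $X$. From that child, follow children in $C$ until a node of $S\cup\{X\}$ is reached, as stability allows. By acyclicity this node is a secret. The first non-hidden node on the way belongs to the clean block, so it is an outcome. This contradicts the timing condition.

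So $C$ has at most one clean block $D$, and it contains $X$. Let $Z$ be the set of outcomes it mentions, or $Z=\emptyset$ if there is no such block. By (5) and the absence of witnesses, each member of $Z$ is mentioned by $E_\emptyset\subseteq E_T$.

If $Z$ were empty, each $E_T$ would be stable for $(T,S)$ and would mention the same outcomes as $A_T$. There would then be no half-witness. □

### The Dimension of the Seller's Beliefs

Fix $n>2|\Omega|$, and let every outcome range over $\mathbb F_2^n$, with standard basis $e_1,\dots,e_n$. For $\alpha=(\alpha_a)_{a\in\Omega}$ with $\alpha_a\in\mathbb F_2^n$, let

$$\chi_\alpha(\omega)=(-1)^{\sum_a\alpha_a\cdot\omega_a}.$$

These functions form an orthogonal basis of the space of functions of $\omega$. The *support* of $\alpha$ is $\{a:\alpha_a\ne0\}$. Let $M$ be the span of the $\chi_\alpha$ with covered support, and let $m=\dim M$.

**Lemma 6.** *For all ranges of the other nodes and all $t$, the vectors $p_{x,s}$ span a space of dimension at most $m$.*

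**Proof:** Suppose the support $T$ of $\alpha$ is not covered. Applying (3) to $A_T$ gives a vector $\rho\chi_\alpha$ orthogonal to every $p_{x,s}$, with $\rho$ depending on $T$ but not on $x$. These vectors are linearly independent at the uniform tables, and therefore in a neighborhood of them. All minors of order $m+1$ of the matrix $(p_{x,s}(\omega))$ vanish on that neighborhood. Being polynomials in $t$, they vanish everywhere. □

### A Hard Instance

We now construct tables $t^*$ that attain this bound.

**Gadgets.** A *gadget* is a pair $(E,\beta)$ with three properties: $E$ is a union of blocks of an output of Algorithm 1, $E$ mentions the whole support of $\beta$, and every outcome of $E$ outside that support has a child in $E$.

In the low case, we take the gadget $(B_T,\beta)$ for each covered $T$ and each $\beta$ with support $T$. Lemma 4 shows that these are gadgets.

In the middle case, we take the following for each covered $T$:

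- if $A_T=E_T$, all pairs $(E_T,\beta)$ where $\beta$ has support $T$;
- otherwise, all pairs $(E_T,\beta)$ where $\beta$ has support $T\cup Z$.

These are gadgets by Lemma 5, since an outcome with a child in $D$ belongs to $Z$. All gadgets so far are called *ordinary*, and all their blocks are tainted. In the middle case we also take $n$ *special* gadgets $(D,\tau_i)$, where $\tau_i$ equals $e_i$ on $Z$ and $0$ elsewhere.

**Tables.** The ranges of hidden nodes and secrets will be products of coordinates. For each gadget $j=(E,\beta)$, we hand out factors to the nodes of $E$ as follows.

1. For each outcome $a$ with $\beta_a\neq0$, give $(-1)^{\beta_a\cdot\omega_a}$ to $a$ if $a\in E$, and otherwise to one child of $a$ in $E$.
2. For each outcome $a\in E$ with $\beta_a=0$, give $(-1)^{e_1\cdot\omega_a}$ both to $a$ and to one child of $a$ in $E$.
3. For each edge from a hidden node $h$ to a node $v\in E$, add a new coordinate with range $\{\pm1\}$ to $h$. Give it both to $h$ and to $v$.
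4. For each $v\in E$ and each secret in its family, add a new coordinate with range $\{\pm\lambda,\dots,\pm\lambda^\ell\}$ to that secret. Give it to $v$.
5. If $X\in E$, give $\xi$ to $X$.

We may also add unused coordinates, to make the ranges of hidden nodes and secrets as large as we wish.

Let $\psi_{j,v}$ be the product of the factors given to $v$. It is a function of the family of $v$, and it sums to zero over the values of $v$. Set

$$t^*_v=\frac1{r_v}\Big(1+\sum_j\varepsilon_j\psi_{j,v}\Big),$$

where the sum is over the gadgets that contain $v$.

**Constants.** Fix $0<\eta<1$. Let $y_1,\dots,y_d$ be the coordinates created in step 4. Their number does not depend on $\lambda$ or $\ell$. Put $L=2^{d+1}$ and $\lambda=L^{-2}$, and choose an integer $\ell\ge4d/\eta$. Then $|\psi_{j,v}|\le1$.

Choose $\varepsilon>0$ so small that, whenever all $\varepsilon_j\in(0,\varepsilon]$, each table entry is at least $(1-\eta/4)^{1/|V|}/r_v$. Ordinary gadgets get $\varepsilon_j=\varepsilon$. Special gadgets get $\varepsilon_j=\delta^{1/|D|}\le\varepsilon$, where

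$$0<\delta\le\frac{c\,\lambda^{\ell d}}{4n},\qquad c=\varepsilon^{|E_\emptyset|}. \tag{6}$$

**Expansion.** Expand the product of the tables. In each term, every node picks either $1$ or a gadget. A coordinate from step 3 occurs in exactly two of the $\psi_{j,v}$. Hence a term survives the sum over the hidden nodes exactly when, for every gadget, the nodes that pick it form a union of its blocks.

A coordinate from step 4 occurs in just one $\psi_{j,v}$. So, for a constant $\kappa>0$ and vectors $F_{J,x}$,

$$p_{x,s}=\kappa\sum_{J\subseteq\{1,\dots,d\}}y^J F_{J,x},\qquad y^J=\prod_{i\in J}y_i. \tag{7}$$

Every block of an ordinary gadget receives a coordinate in step 4. Thus $J$ determines which blocks of ordinary gadgets were picked. If they avoid $D$, the term may also pick one special gadget on all of $D$.

Let $J(j)$ index the coordinates $y_i$ of an ordinary gadget $j=(E,\beta)$, and let $W=\sum_i\chi_{\tau_i}$. We obtain the following coefficients.

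- **Low case.** Here $F_{\emptyset,x}=1$ and $F_{J(j),x}=\pm\varepsilon^{|E|}\chi_\beta$. Moreover $F_{J,1}=\pm F_{J,0}$ for every $J$, because each $J$ arises from at most one term.
- **Middle case.** Here $F_{\emptyset,x}=1+\xi\delta W$. If $E\supseteq D$, then $F_{J(j),x}=\xi\varepsilon^{|E|}\chi_\beta$. Otherwise $E\cap D=\emptyset$, and

$$F_{J(j),x}=\varepsilon^{|E|}\chi_\beta\,(1+\xi\delta W). \tag{8}$$

**Lemma 7.** *At $t^*$, the vectors $p_{x,s}$ span $M$.*

**Proof:** The monomials $y^J$ are linearly independent functions of $s$, so the span contains every $F_{J,x}$. By Lemma 6, it suffices to show that it contains each $\chi_\alpha$ with covered support $T$. This is immediate in the low case, and in the middle case when $A_T=E_T$.

Otherwise, (8) for the two values of $x$ shows that the span contains $\chi_\beta$ and $\chi_\beta W$ for every $\beta$ with support $T\cup Z$. Choose $i$ so that no $\alpha_a$ equals $e_i$, or $e_i+e_k$ with $k\neq i$. Each outcome excludes at most two values of $i$, and $n>2|\Omega|$, so this is possible. Then $\beta=\alpha+\tau_i$ and all $\beta+\tau_k$ with $k\ne i$ have support $T\cup Z$. The span therefore contains

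$$\chi_\beta W-\sum_{k\ne i}\chi_{\beta+\tau_k}=\chi_\alpha.\qquad\square$$

### Every Scheme Fails Often

**Lemma 8.** *At $t^*$, for every nonzero $f\in M$, the states with $\xi\,(p_{x,s}\cdot f)<0$ have probability at least $1-\Theta-\eta/2$.*

**Proof:** Call these states *bad*. We first count them, treating $(x,s)$ as uniformly distributed.

Let $\gamma_{J,x}=F_{J,x}\cdot f$ and $w_J=\max_x|\gamma_{J,x}|$. By Lemma 7, some $w_J$ is positive. Say that $J$ *dominates* if

$$w_J|y^J|\ge L\,w_{J'}|y^{J'}|\qquad\text{for all }J'\ne J.$$

This depends only on the magnitudes $|y_i|$.

Suppose no set dominates. Then the two largest of the numbers $w_J|y^J|$ have ratio less than $L$. Take an index $i$ that belongs to just one of the two sets. The maximum over sets containing $i$, divided by the maximum over sets omitting $i$, lies in $(1/L,L)$. For fixed $i$ and fixed values of the other magnitudes, this happens for at most one of the $\ell$ values of $|y_i|$, since $\lambda=L^{-2}$. Hence some set dominates with probability at least $1-d/\ell\ge1-\eta/4$.

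Now fix magnitudes for which $J$ dominates. In $\sum_{J'}y^{J'}\gamma_{J',x}$, the terms with $J'\neq J$ have total absolute value less than $w_J|y^J|/2$.

*Suppose $J\ne\emptyset$.* For any $x$ with $|\gamma_{J,x}|=w_J$, the sign of $p_{x,s}\cdot f$ is that of $y^J\gamma_{J,x}$. This sign is a fair coin, so half the states with this $x$ are bad. At least one $x$ qualifies, and in the low case both do. The bad fraction is thus at least $1/4$ in the middle case and $1/2$ in the low case.

*Suppose $J=\emptyset$.* In the low case, $\gamma_{\emptyset,0}=\gamma_{\emptyset,1}$. In the middle case, each $j=(E_\emptyset,\tau_i)$ is an ordinary gadget, because $\emptyset$ is covered. Averaging (8) over $x$ and using domination gives

$$c\,|\chi_{\tau_i}\cdot f|\le w_{J(j)}\le\lambda^{-\ell d}w_\emptyset.$$

By (6), it follows that

$$|\gamma_{\emptyset,0}-\gamma_{\emptyset,1}|=2\delta\,|W\cdot f|\le w_\emptyset/2.$$

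So in both cases the two constant terms have the same sign, and absolute value at least $w_\emptyset/2$. Then $p_{0,s}\cdot f$ and $p_{1,s}\cdot f$ have the same nonzero sign, and half the states are bad.

Altogether, at least a fraction $(1-\Theta)(1-\eta/4)$ of the states are bad. By the choice of $\varepsilon$, each state has at least $1-\eta/4$ times its uniform probability. The bound follows. □

**Proposition 2.** *In the low and middle cases, $\theta(t)\le\Theta+\eta$ throughout a neighborhood of $t^*$.*

**Proof:** Otherwise there are tables $t^{(k)}\to t^*$ and schemes $f^{(k)}$ with confidence above $\Theta+\eta$. Let $M_k$ be the span of the vectors $p_{x,s}$ at $t^{(k)}$. Projecting $f^{(k)}$ onto $M_k$ and rescaling does not affect (1), so we may assume that it is a unit vector in $M_k$.

By Lemma 7, some $m$ of the vectors $p_{x,s}$ form a basis of $M$ at $t^*$. They remain independent at $t^{(k)}$ for large $k$, and by Lemma 6 they then span $M_k$. Thus $M_k\to M$, and a subsequence of $f^{(k)}$ converges to a unit vector $f\in M$.

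The inequalities in Lemma 8 are strict, so they hold for all sufficiently late members of this subsequence. The confidence along it therefore has limit superior at most $\Theta+\eta/2$, a contradiction. □

## Mechanisms That Work Three Times in Four

With only a half-witness, the buyer can make the secrets irrelevant under one answer of its choice. Under the other answer, it can arrange to be right at least half the time.

**Proposition 3.** *In the middle case there is an $r$ such that, if $X$ is binary and all other nodes have at least $r$ values, then $\theta(t)\ge3/4$ for almost all $t$.*

**Proof:** Let $a$ be a half-witness, and let $\alpha$ equal $e_1$ at $a$ and $0$ elsewhere. The set $\{a\}$ is covered, so $\chi_\alpha\in M$. Fix one instance $t^*$ as above, and let $r$ be the size of its largest range.

Given ranges of size at least $r$, map each onto the corresponding range of $t^*$, leaving $X$ unchanged. Let $\mu_v$ assign to each value of $v$ the reciprocal of the size of its fiber. We regard $\chi_\alpha$ as a function on the new ranges through these maps. Then $\phi=\mu_a\chi_\alpha$ depends only on $\omega_a$ and sums to zero.

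Let $\rho_x$ be the weights that Lemma 2 gives for $B_a$, and put $f_x=\rho_x\phi$. By (3),

$$p_{x,s}\cdot f_x=0\qquad\text{for all }x,\ s\text{ and }t. \tag{9}$$

We claim that no $p_{1-x,s}\cdot f_x$ vanishes identically in $t$. Consider the tables under which each node draws its image according to $t^*$, given the images of its parents, and then draws a uniform element of the fiber. By Lemma 7, the vectors $p_{x,s}$ for these tables have $\mu\chi_\alpha$ in their span, where $\mu=\prod_{b\in\Omega}\mu_b$. Also

$$(\mu\chi_\alpha)\cdot f_0=\sum_\omega\mu\,\mu_a\,\rho_0>0.$$

In view of (9), $p_{1,s}\cdot f_0\ne0$ for some $s$. Relabeling the values of the secrets leaves $f_0$ unchanged and gives the claim for every $s$. Exchanging the two values of $X$ gives it for $f_1$.

So for almost all $t$, all the numbers $p_{1-x,s}\cdot f_x$ are nonzero. By symmetry assume that $\Pr(X=0)\ge1/2$. Choose $\sigma\in\{\pm1\}$ so that $p_{1,s}\cdot(\sigma f_0)<0$ with probability at least $1/2$ given $X=1$. Let $f$ be $\sigma f_0$ plus a positive constant small enough to preserve these inequalities. By (9), $f$ is proper for every state with $x=0$. Its confidence is at least

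$$\Pr(X=0)+\tfrac12\Pr(X=1)\ge\tfrac34.\qquad\square$$

Propositions 1–3, together with the bound $\theta(t)\ge1/2$, prove Theorem 1. Propositions 1 and 2 also give the following.

**Corollary 1.** *A well-timed graph admits a scheme that is proper for every state, for all finite ranges and almost all tables, if and only if it has a witness. When it does, the scheme (4) suffices.*

### The Timing Condition Is Needed

**Proposition 4.** *There is a graph with no witness, not well-timed, in which $\theta(t)=1$ for binary $X$, all other ranges, and almost all $t$.*

**Proof:** Take secrets $S_1,S_2$, hidden nodes $h_1,h_2$, and outcomes $a_i,b_i,c_i$ for $i=1,2$. The edges are

$$S_1\to c_1,\quad h_1\to c_1,c_2,\quad h_2\to c_2,a_1,a_2,\quad c_i\to a_i\to b_i\to S_2,\quad X\to b_i.$$

Here $A_\emptyset=V$, and tainted blocks mention every outcome. So there is no witness.

Let $\pi$ be the distribution of $(c_1,c_2,a_1,a_2)$ given $S_1$. Neither $\pi(a_1\mid c_1)$ nor $\pi(a_2)$ depends on $S_1$. Fix values $b_1^*,b_2^*$, and put $w_i^x(a_i)=t_{b_i}(b_i^*\mid a_i,x)$ and $g_i=w_i^1/w_i^0$. For almost all $t$, neither $g_i$ is constant. Let $a_1^*$ maximize $g_1$ and let $a_2^*$ minimize $g_2$. The functions

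$$\phi_1=\frac{\mathbf 1[a_1=a_1^*]}{\pi(a_1^*\mid c_1)},\qquad \phi_2=\frac{\mathbf 1[a_2=a_2^*]}{\pi(a_2^*)}$$

both have mean $1$ under $\pi$. Let $f$ equal $(\phi_2-\phi_1)/(w_1^0w_2^0)$ when $(b_1,b_2)=(b_1^*,b_2^*)$, and $0$ otherwise.

Then $p_{0,s}\cdot f=0$, while $p_{1,s}\cdot f$ is a positive multiple of $\mathbb E_\pi[(\phi_2-\phi_1)g_1g_2]$. This is negative, because

$$\mathbb E_\pi[\phi_2g_1g_2]<g_1(a_1^*)\,g_2(a_2^*)<\mathbb E_\pi[\phi_1g_1g_2].$$

Adding a small positive constant to $f$ makes it proper for every state. □

## Related Work

**Information Elicitation.** The model and the confidence measure are due to Zohar and Rosenschein (2006). Their hardness results concern the best scheme for given tables, which may well do better than $\Theta(G)$. Lambert and Shoham (2009) and Frongillo and Kash (2014) characterize elicitable finite questions by power diagrams, a geometric condition on given beliefs. Our payment (4) is a weighted form of the logarithmic scoring rule (see Savage 1971). Inverse probability weights also appear in scoring rules for decision making (Chen et al. 2014). Complete graphical criteria are known for other incentive questions, such as the value of information in soluble influence diagrams (van Merwijk, Carey, & Everitt 2022).

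**Networks with Hidden Variables.** Independences that appear only after reweighting, as in $G_3$, were found by Robins (1986) and Verma and Pearl (1990). Our blocks and pruning rules adapt the c-components and the two operations of Tian and Pearl (2002). These also underlie dormant independence (Shpitser & Pearl 2008) and the nested Markov model (Richardson et al. 2023).

The closest technical precedent is Evans (2018), who proved that these constraints account for all equality constraints of discrete models with unrestricted hidden variables. We borrow his strategy of perturbing the uniform distribution and counting dimensions. Parity constructions related to our gadgets appear in Shpitser and Pearl (2006) and Evans (2021). We need the linear span of the beliefs for fixed tables, after conditioning on nodes that may be effects of the outcomes. Such conditioning is a form of selection (Armen & Evans 2018), and it is the source of the middle case.

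The domination argument in Lemma 8 is a version of the isolation lemma (Mulmuley, Vazirani, & Vazirani 1987). The comparison of extreme ratios in Proposition 4 follows the uniqueness argument for matrix scaling (Sinkhorn 1964).

**Stable Prediction.** Subbaswamy, Schulam, and Saria (2019) use identifiable interventions to build predictors that are unaffected by specified changes in a network. Proposition 1 is close in spirit to their method. Their completeness theorem is relative to their own family of estimators, whereas our upper bounds cover every payment scheme. We know of no earlier counterpart to the three confidence levels.

## Conclusion and Future Research

For a yes/no question in a well-timed network with sufficiently large ranges, the graph determines the confidence that can be guaranteed for almost all tables. A witness permits full truthfulness with no secret reported. A half-witness alone guarantees exactly $3/4$. With neither, there are open sets of tables on which no scheme does appreciably better than a guess.

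Several questions remain. Our hard instances use large ranges, and we have not classified networks in which every variable is binary. Corollary 1 allows answers with any number of values, but the exact confidence levels for more than two answers are open. Proposition 4 shows that graphs that are not well-timed admit mechanisms of a different kind, so they will need a different criterion. Finally, the weights in (4) can be large, and it would be useful to know how the graph governs the least budget that induces the seller to invest in learning the answer.
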